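\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\C}{\mathbf C}
\newcommand{\F}{\mathbf F}\newcommand{\G}{\mathbf G}\renewcommand{\H}{\mathbf H}
\newcommand{\I}{\mathbf I}\newcommand{\K}{\mathbf K}\renewcommand{\L}{\mathbf L}
\newcommand{\M}{\mathbf M}\renewcommand{\P}{\mathbf P}\newcommand{\Q}{\mathbf Q}
\newcommand{\V}{\mathbf V}\newcommand{\W}{\mathbf W}\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
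\newcommand{\e}{\mathbf e}\newcommand{\p}{\mathbf p}\newcommand{\f}{\mathbf f}
\newcommand{\w}{\mathbf w}\newcommand{\bu}{\mathbf u}
\newcommand{\bPhi}{\boldsymbol\Phi}\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\bGa}{\boldsymbol\Gamma}\newcommand{\bDe}{\boldsymbol\Delta}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\R}{\mathbb R}\newcommand{\J}{\mathbb J}\newcommand{\II}{\mathbb I}
\newcommand{\N}{\mathcal N}\newcommand{\tr}{^{\mathsf T}}
\newcommand{\Su}{\Sigma_{\mathrm u}}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\im}{im}

\title{\bf Uniform Detectability and Assignable Exponential Dichotomies\\ of Bounded Linear Time Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear time varying system with an exponential dichotomy is known to be uniformly detectable exactly if its anti-stable part is uniformly completely observable. This paper treats all finite dimensional continuous time systems with bounded coefficients, with no dichotomy or observability assumption. The main result is a necessary and sufficient condition for a bounded output injection to place the dichotomy spectrum of the estimation error in prescribed disjoint open intervals with prescribed multiplicities. The condition counts unobservable solutions of the limiting systems and is equivalent to a Gramian test on windows of fixed length. It yields a detectability criterion, the infimum of the achievable Bohl exponents, the part of the spectrum that no bounded gain can remove, and a Kalman type decomposition after output injection.
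\end{abstract}

\section{Introduction}

In the time invariant case, the possibilities of a Luenberger observer are completely understood. The unobservable eigenvalues are fixed and all others can be moved~\cite{Wonham}, so that detectability amounts to stability of the unobservable part. A time varying system need not have such a part. A direction may be invisible on arbitrarily long time intervals and visible in between, and it may change from stable to unstable in the meantime.

Tranninger, Seeber, Steinberger and Horn~\cite{TSSH} obtained a counterpart of the classical criterion under an exponential dichotomy: a block triangular system with an anti-stable and a stable diagonal block is detectable if and only if the anti-stable block is uniformly completely observable. Stabilizability under a dichotomy had been studied in~\cite{IK}. Without a dichotomy, uniform complete observability of the block that carries the non-negative upper Bohl exponents remains sufficient~\cite[Theorem 4.3]{TSSHP}. It is not necessary, see Section~\ref{sec:examples}. General characterizations of detectability or stabilizability use Riccati equations~\cite{RPK} or finite cost conditions~\cite{AIW}. Gramian inequalities serve this purpose in discrete time~\cite{AM} and for semigroups~\cite{TWX}. These results concern stability alone.

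Assignment of the whole dichotomy spectrum has been studied for the dual problem of state feedback. There, arbitrary assignability is equivalent to uniform complete controllability~\cite{BCCD}, see also~\cite{CD} for discrete time. This leaves open which spectra can be obtained when the uniform property fails. Limiting systems were used to characterize uniform controllability and observability in~\cite{Artstein}, and they underlie the stabilization theory in~\cite{JN}.

The main result of this paper decides, for every system with bounded coefficients, whether a bounded gain can place the dichotomy spectrum in given disjoint open intervals with given multiplicities. The only obstructions are an unobservable solution of a limiting system whose growth rate is an endpoint of an interval, and too many such solutions with rates in one interval. The main theorem of~\cite{TSSH} is the special case in which the open loop has a dichotomy and the whole spectrum is to be negative. The result does not prescribe the endpoints of the spectral intervals, as is possible in the setting of~\cite{BCCD}. An example shows that in general the bounds it provides are not attained.

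Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:basics} collects the required facts on dichotomies and limiting systems. Section~\ref{sec:main} states the main result and its consequences, develops the tools, and gives the proofs. Section~\ref{sec:conclusion} concludes the paper.

\emph{Notation:} Boldface capitals denote matrices and boldface lower case letters denote vectors. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\succeq$, $\succ$ for the order of symmetric matrices. The time shift is $(\tau_s\F)(t)=\F(t+s)$. The transition matrix of the system under discussion is $\bPhi(t,s)$. Differential equations hold almost everywhere.

\section{Problem Statement}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:sys}
\dot\x(t)=\A(t)\x(t),\qquad \y(t)=\C(t)\x(t),\qquad \x(t)\in\R^n,\quad \y(t)\in\R^p,
\end{equation}
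on $\J=[0,\infty)$, where $\A$ and $\C$ are measurable and bounded. The estimation error of the observer $\dot{\hat\x}=\A\hat\x+\L(\y-\C\hat\x)$ obeys
\begin{equation}\label{eq:err}
\dot\e(t)=[\A(t)-\L(t)\C(t)]\,\e(t).
\end{equation}
All gains $\L$ are required to be measurable and bounded.

\begin{definition}[exponential dichotomy]
A coefficient matrix $\F$ has a dichotomy on an interval $\II$ with rank $k$ and constant $\kappa\ge1$ if there are projections $\P(t)$ of rank $k$ such that the transition matrix of $\dot\x=\F\x$ satisfies $\bPhi(t,s)\P(s)=\P(t)\bPhi(t,s)$ and
\[
\|\bPhi(t,s)\P(s)\|\le\kappa e^{-(t-s)/\kappa},\qquad
\|\bPhi(s,t)(\I-\P(t))\|\le\kappa e^{-(t-s)/\kappa}
\]
for all $s\le t$ in $\II$. Its dichotomy spectrum is the set of all $\gamma\in\R$ for which $\F-\gamma\I$ has no dichotomy on $\J$.
\end{definition}

A system with a dichotomy of rank $n$ is uniformly exponentially stable, and one with rank $0$ is called anti-stable. The upper Bohl exponent of $\F$ is the infimum of all $\gamma$ for which $\F-\gamma\I$ is uniformly exponentially stable. System~\eqref{eq:sys} is \emph{(uniformly exponentially) detectable} if some gain makes~\eqref{eq:err} uniformly exponentially stable. The following notion describes finer design goals.

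\begin{definition}[spectral pattern]
A pattern of order $n$ consists of real numbers $\gamma_1<\dots<\gamma_r$, $r\ge1$, and integers $n_1,\dots,n_{r+1}\ge0$ with sum $n$. Set $\gamma_0=-\infty$, $\gamma_{r+1}=\infty$ and $k_j=n_1+\dots+n_j$. The matrix $\F$ has this pattern on $\II$ with constant $\kappa$ if, for $j=1,\dots,r$, the matrix $\F-\gamma_j\I$ has a dichotomy on $\II$ with rank $k_j$ and constant $\kappa$.
\end{definition}

On $\J$, this says that the dichotomy spectrum avoids the points $\gamma_j$ and has total multiplicity $n_j$ in $(\gamma_{j-1},\gamma_j)$. The goal is to find all patterns that~\eqref{eq:err} can have. Detectability corresponds to $r=1$, $\gamma_1=0$ and $(n_1,n_2)=(n,0)$.

\section{Exponential Dichotomy and Limiting Systems}\label{sec:basics}

The material of this section is classical in substance~\cite{Coppel,SS,Palmer,Artstein}. Short proofs are included where the uniformity of constants matters later.

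\subsection{Exponential Dichotomy}

Measurable matrix functions on $\R$ with a common bound $M$ are given the weak topology, in which $\F_m\to\F$ means that the integrals over every bounded interval converge. This space is compact and metrizable, and $(s,\F)\mapsto\tau_s\F$ is continuous. If $\F_m\to\F$, the transition matrices converge locally uniformly, and products of $\F_m$ with bounded, locally uniformly convergent factors converge weakly. The following elementary facts are used throughout, see~\cite[Lecture 2]{Coppel} for the first two.

\begin{enumerate}[(D1)]
\item A dichotomy extends, with the same rank, to an interval that is longer by a finite amount, however the coefficient is defined on the added pieces. The new constant depends only on the old one, on the added length and on the bound of the coefficient. In particular, every rank is possible on a bounded interval.
\item For a dichotomy on $[0,\infty)$, the stable subspace $\mathcal S=\im\P(0)$ consists of the initial values of the solutions bounded there, and every complement of $\mathcal S$ can serve as $\ker\P(0)$. On $(-\infty,0]$, the unstable subspace $\mathcal U=\ker\P(0)$ is characterized likewise. Dichotomies of equal rank on both half lines yield one on $\R$ if $\mathcal S\cap\mathcal U=\{\mathbf 0\}$. Its constant depends only on the given constants and a lower bound for the angle between $\mathcal S$ and $\mathcal U$.
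\item If $\F_m\to\F$ and the $\F_m$ have dichotomies with fixed rank and constant on intervals exhausting $\II$, then $\F$ has such a dichotomy on $\II$. This follows by passing to a limit of the projections. Hence $\mathcal S$ and $\mathcal U$ depend continuously on $\F$ for fixed rank and constant.
\end{enumerate}

\begin{lemma}[dichotomy from a quadratic form]\label{lem:form}
Let $\|\F\|\le M$ and $\sigma>0$, and let all solutions of $\dot\x=\F\x$ satisfy
\begin{equation}\label{eq:convex}
\|\x(t-\sigma)\|^2+\|\x(t+\sigma)\|^2\ge3\|\x(t)\|^2\qquad\text{for all }t\in\R.
\end{equation}
Define the symmetric matrix $\H(t)$ by requiring, for all solutions,
\[
v(t):=\x\tr(t)\H(t)\x(t)=\int_t^{t+\sigma}\|\x\|^2\,ds-\int_{t-\sigma}^t\|\x\|^2\,ds .
\]
With $c=\int_0^1e^{-2Ms}ds$, one has
\begin{equation}\label{eq:mono}
v(t)\ge v(s)+c\|\x(s)\|^2\ \ (t\ge s+1),\qquad v(t)\le v(s)-c\|\x(s)\|^2\ \ (t\le s-1).
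\end{equation}
If $\H(t)$ is nonsingular with $k$ negative eigenvalues for all $t$, then $\F$ has a dichotomy on $\R$ with rank $k$ and a constant depending only on $M$ and $\sigma$.
\end{lemma}
\begin{proof}
By~\eqref{eq:convex}, $\dot v\ge\|\x\|^2$, which gives~\eqref{eq:mono}. Also, $\|\H\|\le h$ for some $h=h(M,\sigma)$. Transport the negative spectral subspace of $\H(m)$ to time $0$ and take a limit point as $m\to\infty$. This gives a $k$-dimensional space of solutions with $v\le0$ on $\R$. In the same way, $m\to-\infty$ gives an $(n-k)$-dimensional space with $v\ge0$ on $\R$. By~\eqref{eq:mono}, $v\le-c\|\x\|^2$ on the first space and $v\ge c\|\x\|^2$ on the second. Thus their angle is bounded below in terms of $c/h$ at all times, and $\dot v\ge|v|/h$ gives the exponential estimates.
\end{proof}

\begin{lemma}[roughness and triangular systems]\label{lem:rough}
Fix a pattern, a bound $M$ and a constant $\kappa$.
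\begin{enumerate}[(a)]
\item Among the coefficients bounded by $M$, those having the pattern on $\R$ with constant $\kappa$ possess an open neighborhood $\mathcal O$ with the following property. If $\tau_t\F\in\mathcal O$ for all $t$, then $\F$ has the pattern on $\R$ with a constant depending only on the fixed data.
\item The same conclusion holds for a block triangular $\F$ bounded by $M$ whose two diagonal blocks have patterns on $\R$ with the points $\gamma_j$, the constant $\kappa$, and multiplicities adding up to $n_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $\F-\gamma_j\I$ has a dichotomy on $\R$ with constant $\kappa$. For large $\sigma=\sigma(\kappa)$, its nontrivial solutions satisfy~\eqref{eq:convex} strictly, and $\H(0)$ is negative definite on $\mathcal S$ and positive definite on $\mathcal U$. Let $\mathcal O$ be defined by the conditions that, for each $j$, \eqref{eq:convex} is strict at $t=0$ and $\H(0)$ is nonsingular with $k_j$ negative eigenvalues. These conditions are open, and Lemma~\ref{lem:form} applies.

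(b) The block diagonal part has the pattern with constant $\kappa$. Such coefficients form a compact shift invariant set by (D3). A constant rescaling of one block of variables makes the off-diagonal block uniformly as small as desired, so (a) applies.
\end{proof}

Triangular forms are obtained from a block version of the continuous QR decomposition, cf.~\cite{TSSHP}. Given $\F$ and an orthogonal matrix $\Q(0)=[\V(0)\ \W(0)]$, solve
\begin{equation}\label{eq:frame}
\dot\V=(\I-\V\V\tr)\F\V,\qquad \dot\W=-(\I-\W\W\tr)\F\tr\W .
\end{equation}
Then $\Q=[\V\ \W]$ is orthogonal and Lipschitz continuous, $\im\V(t)=\bPhi(t,0)\im\V(0)$, and $\x=\Q\z$ gives
\begin{equation}\label{eq:tri}
\dot\z=\begin{bmatrix}\B_{11}&\B_{12}\\ \mathbf 0&\B_{22}\end{bmatrix}\z,\qquad
\B_{11}=\V\tr\F\V,\quad \B_{22}=\W\tr\F\W .
\end{equation}
By the Arzel\`a--Ascoli theorem and uniqueness of solutions, $\Q$ depends continuously, in the locally uniform sense, on $\F$ and $\Q(0)$.

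\subsection{Limiting Systems and Observability}

A \emph{pair} is $\omega=(\A,\G)$, where both matrix functions are bounded and measurable on $\R$ and $\G\succeq0$. A \emph{family} is a weakly compact, shift invariant set of pairs with a common bound. System~\eqref{eq:sys}, extended by zero to $t<0$, defines the pair $\omega_*=(\A,\C\tr\C)$.

\begin{definition}[limiting systems]
The limiting systems of~\eqref{eq:sys} are the limits of sequences $\tau_{s_m}\omega_*$ with $s_m\to\infty$. Their set is denoted by $\Omega$.
\end{definition}

The set $\Omega$ is a nonempty family, and $\dist(\tau_t\omega_*,\Omega)\to0$ as $t\to\infty$.

\begin{definition}[unobservable solutions]
An unobservable solution of $\omega=(\A,\G)$ is a solution of $\dot\x=\A\x$ on $\R$ with $\G\x=\mathbf 0$ almost everywhere. The space of their values $\x(0)$ is $\N(\omega)$. For $a\le b$, the subspace $\N_{a,b}(\omega)\subseteq\N(\omega)$ is defined by
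\[
\sup_{t\le0}e^{-at}\|\x(t)\|<\infty,\qquad \sup_{t\ge0}e^{-bt}\|\x(t)\|<\infty,
\]
where the first condition is dropped if $a=-\infty$ and the second if $b=\infty$. The unobservable spectrum of~\eqref{eq:sys} is
\[
\Su=\{\gamma\in\R:\ \N_{\gamma,\gamma}(\omega)\ne\{\mathbf 0\}\text{ for some }\omega\in\Omega\}.
\]
\end{definition}

For a time invariant system, $\Su$ consists of the real parts of the unobservable eigenvalues. For bounded $\K$, the pairs $(\A,\G)$ and $(\A-\K\G,\G)$ have the same unobservable solutions.

With $\varphi_\sigma(t)=\max\{\sigma-|t|,0\}$, the weighted Gramian
\[
\M_\sigma(\omega)=\int_{\R}\varphi_\sigma(t)\,\bPhi\tr(t,0)\G(t)\bPhi(t,0)\,dt
\]
is continuous in $\omega$. Its kernel decreases with $\sigma$ and equals $\N(\omega)$ for large $\sigma$. Hence limits of unobservable solutions are unobservable, $\dim\N$ is upper semicontinuous, and $\N$ is continuous on every set on which its dimension is constant. If $\N=\{\mathbf 0\}$ on a compact set, then $\M_\sigma\succeq\beta\I$ on this set for some $\sigma,\beta>0$.

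Recall that~\eqref{eq:sys} is uniformly completely observable if its observability Gramians over all intervals of some fixed length are uniformly positive definite. By the preceding remarks, this holds if and only if $\N(\omega)=\{\mathbf 0\}$ for all $\omega\in\Omega$, cf.~\cite{Artstein}.

\begin{lemma}[absence of bounded unobservable solutions]\label{lem:noncrit}
Let $\N_{\gamma,\gamma}=\{\mathbf 0\}$ on a family $\Lambda$. Then there is $\sigma>0$ such that, for all unobservable solutions $\x$ of all members of $\Lambda$, the function $\z(t)=e^{-\gamma t}\x(t)$ satisfies $\|\z(t-\sigma)\|^2+\|\z(t+\sigma)\|^2\ge4\|\z(t)\|^2$ on $\R$.
\end{lemma}
\begin{proof}
Otherwise there are such functions $\z_m$ with $\|\z_m(0)\|=1$ and $\|\z_m(\pm m)\|<2$. Let $\|\z_m\|$ attain its maximum $\mu_m$ over $[-m,m]$ at $t_m$. If a subsequence of $\mu_m$ is bounded, a further subsequence of $\z_m$ converges to a nontrivial bounded function. If $\mu_m\to\infty$, then $m-|t_m|\to\infty$ because the coefficients are bounded, and the same holds for $\z_m(t_m+\cdot)/\mu_m$. In both cases, compactness of $\Lambda$ yields a member with $\N_{\gamma,\gamma}\neq\{\mathbf 0\}$.
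\end{proof}

\section{Detectability and Assignable Dichotomies}\label{sec:main}

\subsection{Necessary and Sufficient Conditions}

For $\sigma,\beta>0$ and $t\ge\sigma$, define from the open loop~\eqref{eq:sys} the matrix
\begin{align*}
\bGa_{a,b}(t)={}&\beta\int_{t-\sigma}^{t+\sigma}\bPhi\tr(s,t)\C\tr(s)\C(s)\bPhi(s,t)\,ds\\
&+e^{2a\sigma}\bPhi\tr(t-\sigma,t)\bPhi(t-\sigma,t)+e^{-2b\sigma}\bPhi\tr(t+\sigma,t)\bPhi(t+\sigma,t),
\end{align*}
with $e^{-\infty}=0$.

\begin{theorem}[assignable patterns]\label{thm:main}
Let $\A$ and $\C$ be measurable and bounded. For every pattern of order $n$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item There is a bounded gain $\L$ such that $\A-\L\C$ has the pattern on $\J$.
\item Every limiting system $\omega\in\Omega$ satisfies
\begin{equation}\label{eq:cond}
\N_{\gamma_j,\gamma_j}(\omega)=\{\mathbf 0\}\quad(1\le j\le r),\qquad
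\dim\N_{\gamma_{j-1},\gamma_j}(\omega)\le n_j\quad(1\le j\le r+1).
\end{equation}
\item There are $\sigma,\beta>0$ such that, for all $t\ge\sigma$, one has $\bGa_{\gamma_j,\gamma_j}(t)\succeq3\I$ for $1\le j\le r$, and $\bGa_{\gamma_{j-1},\gamma_j}(t)$ has at most $n_j$ eigenvalues smaller than $3$ for $1\le j\le r+1$.
\end{enumerate}
In this case, one can take $\L=\K\C\tr$ with a bounded Lipschitz continuous $\K$. In particular, $\L$ is continuous if $\C$ is.
\end{theorem}

The following consequences hold under the same assumptions on $\A$ and $\C$. Lemma~\ref{lem:ends} below shows that $\Su$, if nonempty, has a smallest element $\lambda^-$ and a largest element $\lambda^+$. If it is empty, set $\lambda^+=-\infty$.

\begin{corollary}[detectability and best decay rate]\label{cor:det}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item System~\eqref{eq:sys} is detectable.
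\item No limiting system has a nontrivial unobservable solution that is bounded on $(-\infty,0]$.
\item $\Su\subset(-\infty,0)$.
\item There are $\sigma,\beta>0$ such that $\bGa_{0,\infty}(t)\succeq3\I$ for all $t\ge\sigma$.
\end{enumerate}
Moreover, the infimum of the upper Bohl exponent of~\eqref{eq:err} over all bounded gains is $\lambda^+$.
\end{corollary}

\begin{corollary}[fixed spectrum]\label{cor:fixed}
A real number $\gamma$ lies in the dichotomy spectrum of $\A-\L\C$ for every bounded $\L$ if and only if $\gamma\in\Su$ or
\[
\max_{\omega\in\Omega}\dim\N_{-\infty,\gamma}(\omega)+\max_{\omega\in\Omega}\dim\N_{\gamma,\infty}(\omega)>n .
\]
\end{corollary}

\begin{corollary}[Kalman decomposition after output injection]\label{cor:kalman}
Suppose that $d=\max_{\omega\in\Omega}\dim\N(\omega)$ is positive, and let $\varepsilon>0$. There are a bounded $\L$ and an orthogonal Lipschitz continuous change of coordinates that bring $(\A-\L\C,\C)$ to the form~\eqref{eq:tri} with output matrix $[\C_1\ \C_2]$, where
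\begin{enumerate}[(a)]
\item $(\B_{11},\C_1)$ is uniformly completely observable, and
\item $\B_{22}$ has order $d$ and its dichotomy spectrum lies in $(\lambda^--\varepsilon,\lambda^++\varepsilon)$.
\end{enumerate}
In every such form that satisfies (a), the order of $\B_{22}$ is at least $d$.
\end{corollary}

Thus a bounded output injection brings every detectable system to a triangular form with a uniformly completely observable block and a stable block, and the least possible order of the latter is $d$.

The difficult implication of Theorem~\ref{thm:main} is (ii)$\Rightarrow$(i). Condition~\eqref{eq:cond} concerns one limiting system at a time, whereas one bounded gain has to serve all of them and all transitions between them. The next subsection shows how gains can be joined. The subsequent one uses this in an induction over the order.

\subsection{Joining Gains}

Let $\mathcal L_\kappa$ be the set of all $\K:\R\to\R^{n\times n}$ whose norm and Lipschitz constant are at most $\kappa$. It is compact under locally uniform convergence.

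\begin{definition}[admissible and assignable families]
Fix a pattern. A matrix $\K\in\mathcal L_\kappa$ is a $\kappa$-gain for $\omega=(\A,\G)$ on $\II$ if $\A-\K\G$ has the pattern on $\II$ with constant $\kappa$. A family is admissible if all its members satisfy~\eqref{eq:cond}. It is assignable if there is one $\kappa$ such that every member has a $\kappa$-gain on $\R$.
\end{definition}

The empty family is assignable. By (D3), the property of being a $\kappa$-gain is preserved under limits of $(\omega,\K)$.

\begin{lemma}[correction at a junction]\label{lem:junction}
Let $\Lambda$ be admissible and $\kappa\ge1$. There are $\sigma$ and $\kappa'$ with the following property. If $\K$ is a $\kappa$-gain for $\omega\in\Lambda$ on $(-\infty,0]$ and on $[0,\infty)$, then $\K+\bDe$ is a $\kappa'$-gain for $\omega$ on $\R$ for some $\bDe$ vanishing outside $[-\sigma,\sigma]$.
\end{lemma}
\begin{proof}
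First fix $(\omega,\K)$. Let $\bPhi$ belong to $\A-\K\G$, and let $\mathcal S_j$ and $\mathcal U_j$ be the stable and unstable subspaces of the two half line dichotomies at $\gamma_j$. Their dimensions are $k_j$ and $n-k_j$. Choose $\sigma$ such that $\M=\M_\sigma(\A-\K\G,\G)$ has kernel $\N(\omega)$. For a constant matrix $\X$, set
\[
\bDe(t)=\varphi_\sigma(t)\,\bPhi(t,0)\X\bPhi\tr(t,0).
\]
In the coordinates $\x=\bPhi(t,0)\z$, the perturbed system reads $\dot\z=-\varphi_\sigma\X\bPhi\tr(t,0)\G\bPhi(t,0)\z$. By the Peano--Baker series, its transition matrix from $-\sigma$ to $\sigma$ is an entire function
\[
\bPsi(\X)=\I-\X\M+O(\|\X\|^2).
\]
Let $\pi_j:\R^n\to\R^n/\mathcal S_j$ be the quotient map, and let $\delta_j(\X)$ be the determinant of $\pi_j\bPsi(\X)|_{\mathcal U_j}$ in fixed bases. By (D1) and (D2), the perturbed system has the pattern on $\R$ if all $\delta_j(\X)$ are nonzero.

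Write $\mathcal E=\mathcal U_j\cap\mathcal S_j$ and $\mathcal U_j=\mathcal E\oplus\mathcal E'$. Then $\pi_j$ is injective on $\mathcal E'$, and a complement $\mathcal Y$ of $\pi_j\mathcal E'$ has dimension $\dim\mathcal E$. Since $\mathcal E\cap\ker\M\subseteq\N_{\gamma_j,\gamma_j}(\omega)=\{\mathbf 0\}$, there is $\X$ such that $\pi_j\X\M$ maps $\mathcal E$ isomorphically onto $\mathcal Y$. For this choice,
\[
\delta_j(\epsilon\X)=c\,\epsilon^{\dim\mathcal E}+O(\epsilon^{\dim\mathcal E+1}),\qquad c\ne0 .
\]
So none of the analytic functions $\delta_j$ vanishes identically, and some $\X$ makes all of them nonzero.

The set of all $(\omega,\K)$ satisfying the hypothesis is compact, and $\mathcal S_j$, $\mathcal U_j$ are continuous on it by (D3). Hence the same $\bDe$ works in a neighborhood of the fixed point, with angles bounded below. A finite covering gives uniform $\sigma$ and $\kappa'$.
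\end{proof}

Dichotomies on long intervals can be concatenated if the junctions are transversal, an idea found in~\cite{Palmer}. In the next lemma, transversality is produced by the gain.

\begin{lemma}[extension to a neighborhood]\label{lem:nbhd}
Let $\Lambda$ be an admissible and assignable family in the space $\mathcal P$ of all pairs bounded by $M$. There are $\kappa'$ and an open neighborhood $\mathcal V$ of $\Lambda$ in $\mathcal P$ such that $\omega\in\mathcal P$ has a $\kappa'$-gain on a closed interval $\II$ whenever $\tau_t\omega\in\mathcal V$ for all $t\in\II$.
\end{lemma}
\begin{proof}
If $\Lambda$ is empty, take $\mathcal V=\emptyset$. Otherwise, let $\mathcal V_\delta$ be the open $\delta$-neighborhood of $\Lambda$, and let $\kappa$ be a constant for which $\Lambda$ is assignable.

\emph{Step 1: $\II=\R$.} Let $\mathcal T$ be the compact set of triples $(\omega',\K^-,\K^+)$ such that $\omega'\in\Lambda$ and both $\K^\pm$ are $\kappa$-gains for $\omega'$ on $\R$. Put $\chi(t)=\min\{1,\max\{t,0\}\}$. By (D1), $(1-\chi)\K^-+\chi\K^+$ is a $\kappa_1$-gain on both half lines, with $\kappa_1$ independent of the triple. Lemma~\ref{lem:junction} assigns to each triple a correction, supported in $[-\sigma,\sigma]$, that turns it into a $\kappa_2$-gain on $\R$. Take $\kappa_2\ge\kappa$.

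For each integer $T>2\sigma+2$, choose $\delta_T>0$ such that $\dist(\omega,\omega')<\delta_T$ implies $\dist(\tau_t\omega,\tau_t\omega')<1/T$ for $|t|\le T$. Suppose that all shifts of $\omega=(\A,\G)$ lie in $\mathcal V_{\delta_T}$. For $m\in\mathbb Z$, choose $\omega_m\in\Lambda$ with $\dist(\tau_{mT}\omega,\tau_{mT}\omega_m)<\delta_T$ and a $\kappa$-gain $\K_m$ for $\omega_m$ on $\R$. Let $\bDe_m$ be the correction of a point of $\mathcal T$ nearest to
\begin{equation}\label{eq:data}
(\tau_{mT}\omega,\ \tau_{mT}\K_{m-1},\ \tau_{mT}\K_m).
\end{equation}
For $|t|\le T/2$, define
\[
\K(mT+t)=(1-\chi(t))\K_{m-1}(mT+t)+\chi(t)\K_m(mT+t)+\bDe_m(t).
\]
Then $\K\in\mathcal L_{\kappa_3}$, where $\kappa_3\ge\kappa_2$ is independent of $T$ and $\omega$. Let $\mathcal O$ be the neighborhood from Lemma~\ref{lem:rough}(a) for the constant $\kappa_2$ and the bound $M(1+\kappa_3)$. It suffices to show that, for large $T$ and every such $\omega$, all shifts of $\A-\K\G$ lie in $\mathcal O$.

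If this fails, there are sequences $T\to\infty$, $\omega$ and $s$ with $\tau_s(\A-\K\G)\notin\mathcal O$. After passing to a subsequence, one of two cases occurs.
\begin{itemize}
\item The distance from $s$ to $T\mathbb Z$ tends to infinity. With $mT\le s\le(m+1)T$, the sequence $\tau_s(\omega,\K)$ has the same limit points as $\tau_s(\omega_m,\K_m)$. These consist of a pair and a $\kappa$-gain on $\R$.
\item The difference $s-mT$ converges for suitable $m$. The pairs $\tau_{mT}\omega$, $\tau_{mT}\omega_{m-1}$ and $\tau_{mT}\omega_m$ have the same limit points, so every limit point of~\eqref{eq:data} lies in $\mathcal T$. The nearest points therefore have the same limits. Hence every limit point of $\tau_s(\omega,\K)$ consists of a pair and a $\kappa_2$-gain on $\R$.
\end{itemize}
In both cases, $\tau_s(\A-\K\G)$ has a limit point in the open set $\mathcal O$, which is a contradiction. This proves the claim for $\II=\R$ and some neighborhood $\mathcal V_{\delta_*}$.

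\emph{Step 2: general $\II$.} Let $\tau_t\omega\in\mathcal V_\delta$ on $\II$. For each finite endpoint $a$ of $\II$, choose $\omega_a\in\Lambda$ with $\dist(\tau_a\omega,\tau_a\omega_a)<\delta$, and replace $\omega$ by $\omega_a$ beyond this endpoint. Call the result $\tilde\omega$. Consider any sequence of such data with $\delta\to0$, and any times $s$, and pass to a convergent subsequence. If $\dist(s,\II)\to\infty$, the limit of $\tau_s\tilde\omega$ is that of some $\tau_s\omega_a$ and lies in $\Lambda$. If $\dist(s,\II)$ stays bounded, the limit of $\tau_s\omega$ lies in $\Lambda$. It is also the limit of $\tau_s\omega_a$ for each endpoint with $a-s$ bounded, and hence that of $\tau_s\tilde\omega$. Consequently, for some fixed $\delta>0$, all shifts of every such $\tilde\omega$ lie in $\mathcal V_{\delta_*}$. Apply Step 1 to $\tilde\omega$ and restrict to $\II$.
\end{proof}

\begin{lemma}[removal of a wandering set]\label{lem:wander}
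Let $\Lambda$ be admissible, and let $\mathcal W\subseteq\Lambda$ be relatively open with $\mathcal W\cap\tau_t\mathcal W=\emptyset$ for $|t|\ge2$. If the family $\Lambda'=\Lambda\setminus\bigcup_t\tau_t\mathcal W$ is assignable, then so is $\Lambda$.
\end{lemma}
\begin{proof}
Take $\mathcal V$ from Lemma~\ref{lem:nbhd} for $\Lambda'$. There is $T$ such that $\tau_t\mathcal W\subseteq\mathcal V$ for $|t|\ge T$. Otherwise, a sequence $\tau_{t_m}\omega_m$ with $\omega_m\in\mathcal W$ and $|t_m|\to\infty$ would converge to a point of some $\tau_s\mathcal W$. Then $\tau_{t_m-s}\omega_m\in\mathcal W$ for large $m$, contrary to the assumption.

Thus every $\omega\in\mathcal W$ has gains on $(-\infty,-T]$ and on $[T,\infty)$ with a uniform constant. Interpolate between them on $[-T,T]$, and apply (D1) and Lemma~\ref{lem:junction}. Every member of $\Lambda\setminus\Lambda'$ is a shift of a member of $\mathcal W$, which completes the proof.
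\end{proof}

\subsection{Reduction of the Order}

On a window with a positive definite Gramian, one solution of the adjoint system can be steered by the usual minimum energy control. To realize this control by a bounded gain, the solution must be kept away from zero.

\begin{lemma}[steering an adjoint solution]\label{lem:steer}
Let $\omega$ be bounded by $M$, and let $\M_\sigma(\omega)\succeq\beta\I$ with $\beta>0$. There is $\eta=\eta(M,\sigma,\beta)\in(0,1]$, and for each $\rho\ge1$ there is $\kappa=\kappa(M,\sigma,\beta,\rho)$, with the following property. For every row vector $\bpsi_-\ne\mathbf 0$, every unit column vector $\bu$ and every $\nu\in[1/\rho,\rho]$, there is $\K\in\mathcal L_\kappa$ vanishing outside $[-\sigma,\sigma]$ such that the solution of
\[
\dot\bpsi=-\bpsi(\A-\K\G),\qquad\bpsi(-\sigma)=\bpsi_-,
\]
satisfies $\|\bpsi(\sigma)\|=\nu\|\bpsi_-\|$ and $|\bpsi(\sigma)\bu|\ge\eta\|\bpsi(\sigma)\|$.
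\end{lemma}
\begin{proof}
Assume $\|\bpsi_-\|=1$, and set
\[
\Y(t)=\bPhi(t,0)\M_\sigma(\omega)^{-1/2},\qquad \Z(t)=\int_{-\sigma}^t\varphi_\sigma\Y\tr\G\Y\,ds .
\]
On the window, $\Y$ and $\Y^{-1}$ are bounded in terms of $M,\sigma,\beta$. Moreover, $0\preceq\Z\preceq\I$ and $\Z(\sigma)=\I$. Let $\p_0=\bpsi_-\Y(-\sigma)$, and let $\f$ be a unit row vector parallel to $(\Y^{-1}(\sigma)\bu)\tr$ with $\p_0\f\tr\ge0$. For $\lambda>0$, put
\[
\p_1=\lambda\Big(\frac{\p_0}{\|\p_0\|}+\frac{\f}{2}\Big),\qquad
\p(t)=\p_0+(\p_1-\p_0)\Z(t),\qquad \bpsi=\p\Y^{-1}.
\]
Then $\lambda\le\|\p_1\|\le3\lambda/2$, $\p_1\f\tr\ge\lambda/2$ and $\p_0\p_1\tr\ge\lambda\|\p_0\|$. The first two estimates give $|\bpsi(\sigma)\bu|\ge\eta\|\bpsi(\sigma)\|$ with $\eta$ independent of $\lambda$. Choose $\lambda$ such that $\|\bpsi(\sigma)\|=\nu$. Both $\lambda$ and $1/\lambda$ are then bounded in terms of $M,\sigma,\beta,\rho$. From
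\[
(\p-\p_0)(\p_1-\p)\tr=(\p_1-\p_0)\Z(\I-\Z)(\p_1-\p_0)\tr\ge0
\]
one obtains $\p_0\p_1\tr\le\|\p\|\,\|\p_0+\p_1\|$. Hence $\|\bpsi\|$ has a uniform positive lower bound on the window. Finally, $\dot\bpsi=-\bpsi\A+\varphi_\sigma(\p_1-\p_0)\Y\tr\G$, so that
\[
\K=\varphi_\sigma\,\|\bpsi\|^{-2}\,\bpsi\tr(\p_1-\p_0)\Y\tr
\]
has the required properties.
\end{proof}

\begin{proposition}[assignability of admissible families]\label{prop:key}
For every order and every pattern, each admissible family is assignable.
\end{proposition}
\begin{proof}
The proof is by induction on $n$, the case $n=0$ being trivial. Assume the claim for all smaller orders, all patterns and all bounds. Suppose that some admissible family of order $n$ is not assignable.

The intersection of a chain of non-assignable subfamilies is non-assignable. Otherwise, by compactness, one member of the chain would lie in the neighborhood given by Lemma~\ref{lem:nbhd} and would be assignable. By Zorn's lemma, there is an admissible non-assignable family $\Lambda$ all of whose proper subfamilies are assignable. Let
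\[
d_0=\min_{\omega\in\Lambda}\dim\N(\omega),\qquad\Lambda_0=\{\omega\in\Lambda:\dim\N(\omega)=d_0\}.
\]
The set $\Lambda_0$ is nonempty, shift invariant and relatively open. Thus $\Lambda'=\Lambda\setminus\Lambda_0$ is an assignable family. In both of the following cases, $\Lambda$ is shown to be assignable, which is a contradiction.

\medskip\noindent\textbf{Case 1: $d_0>0$.}

\emph{Step 1: the unobservable part has uniform dichotomies.} The argument adapts the principle that recurrence and the absence of bounded solutions imply a dichotomy~\cite{Selgrade}. For $\omega\in\Lambda_0$, use~\eqref{eq:frame} with $\F=\A$ and $\im\V(0)=\N(\omega)$. The solutions of the block $\B_{11}$ correspond isometrically to the unobservable solutions.

Fix $j\le r$. By Lemma~\ref{lem:noncrit}, the solutions of $\B_{11}-\gamma_j\I$ satisfy~\eqref{eq:convex} with $\sigma$ independent of $\omega$. Let $h_1(\omega)\le\dots\le h_{d_0}(\omega)$ be the eigenvalues of the associated matrix $\H(0)$. They do not depend on the choice of $\V(0)$, they are continuous on $\Lambda_0$, and $\H(t)$ has the eigenvalues $h_i(\tau_t\omega)$. By~\eqref{eq:mono}, monotonicity of eigenvalues and Sylvester's law of inertia, $|h_i(\omega)|<c$ implies
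\[
h_i(\tau_t\omega)>0\quad(t\ge1),\qquad h_i(\tau_t\omega)<0\quad(t\le-1).
\]
Therefore the relatively open set $\mathcal W=\{\omega\in\Lambda_0:|h_i(\omega)|<c\}$ is disjoint from $\tau_t\mathcal W$ for $|t|\ge2$. If it were nonempty, minimality and Lemma~\ref{lem:wander} would make $\Lambda$ assignable. So it is empty for every $i$, and $\H(t)$ is nonsingular with constant inertia. By Lemma~\ref{lem:form}, $\B_{11}$ has a pattern on $\R$ with the points $\gamma_j$, some multiplicities $m_1,\dots,m_{r+1}$, and a constant $\kappa$ independent of $\omega\in\Lambda_0$.

\emph{Step 2: the quotient is admissible.} Fix one of the finitely many vectors $(m_j)$ that occur. Consider all $(\omega,\Q(0))$ such that $\omega\in\Lambda$, the $d_0$ columns of $\V(0)$ lie in $\N(\omega)$, and $\B_{11}$ has this pattern on $\R$ with constant $\kappa$. This set is compact and invariant under $(\omega,\Q(0))\mapsto(\tau_t\omega,\Q(t))$. Hence the pairs
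\[
\bar\omega=(\B_{22},\W\tr\G\W)
\]
form a family of order $n-d_0$. Since $\G\V=\mathbf 0$ and $\G\succeq0$, a solution $\V\z_1+\W\z_2$ is unobservable for $\omega$ exactly if $\z_2$ is unobservable for $\bar\omega$.

Let $(a,b)$ be $(\gamma_j,\gamma_j)$ or $(\gamma_{j-1},\gamma_j)$. The map $\W\tr(0):\N_{a,b}(\omega)\to\N_{a,b}(\bar\omega)$ is onto. To see this, let $\z_2$ obey the two growth bounds, and split the forcing term in
\[
\dot\z_1=\B_{11}\z_1+\B_{12}\z_2
\]
into its parts on $t<0$ and on $t\ge0$. For the first part, Green's function of the dichotomy at $a$ gives a solution with $e^{-at}\z_1$ bounded on $\R$. If $a=-\infty$, take instead the solution that vanishes for $t\ge0$. Treat the second part in the same way with $b$. Since $a\le b$, the sum obeys both growth bounds.

The kernel of the map is trivial for $(a,b)=(\gamma_j,\gamma_j)$ and has dimension $m_j$ for $(a,b)=(\gamma_{j-1},\gamma_j)$. Thus $m_j\le n_j$, and the family of quotients is admissible for the multiplicities $n_j-m_j$.

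By induction, the quotients have gains $\bar\K$ on $\R$ with a uniform constant. The gain $\K=\W\bar\K\W\tr$ replaces $\B_{22}$ by $\B_{22}-\bar\K\W\tr\G\W$ and leaves the other blocks unchanged. By Lemma~\ref{lem:rough}(b), all members of $\Lambda_0$ have gains on $\R$ with a uniform constant. Since $\Lambda'$ is assignable, so is $\Lambda$.

\medskip\noindent\textbf{Case 2: $d_0=0$.}

Let $j$ be the smallest index with $n_j>0$. One mode with rates in $(\gamma_{j-1},\gamma_j)$ will be split off. All constants below are independent of $\omega\in\Lambda$ and of the interval considered.

\emph{Step 1: windows and gaps.} Take $\mathcal V$ from Lemma~\ref{lem:nbhd} for $\Lambda'$. On the compact set $\mathcal Z=\Lambda\setminus\mathcal V\subseteq\Lambda_0$, one has $\M_\sigma\succeq\beta\I$ for some $\sigma,\beta>0$. Given $\omega\in\Lambda$, set $t_0=-\sigma$. Let $t_{m+1}$ be the first time $t\ge t_m+2\sigma+2$ with $\tau_t\omega\in\mathcal Z$, as long as such a time exists. This divides $\J$ into the windows $[t_m-\sigma,t_m+\sigma]$, $m\ge1$, and the gaps between them. The gaps begin at $a_m=t_m+\sigma$, $m\ge0$. If the sequence terminates, the last gap is unbounded.

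On each gap, $\tau_t\omega\in\mathcal V$ for $t\ge a_m+\sigma+2$. Multiply the gain from Lemma~\ref{lem:nbhd} by a Lipschitz cutoff and use (D1). This gives a $\kappa_1$-gain on the whole gap that vanishes outside it.

Since $k_{j-1}=0$, there are finite numbers $\gamma_{j-1}<\mu_-<\mu_+<\gamma_j$, a constant $c_1$, and on each gap invariant projections $\P(t)\ne\mathbf 0$ of the closed loop, such that for $s\le t$ in the gap
\begin{gather*}
\|\bPhi(s,t)\|\le c_1e^{-\mu_-(t-s)},\qquad
\|\bPhi(t,s)\P(s)\|\le c_1e^{\mu_+(t-s)},\\
\|\bPhi(s,t)(\I-\P(t))\|\le c_1e^{-\mu_+(t-s)}.
\end{gather*}
For $j\le r$, the projection is that of the dichotomy at $\gamma_j$, and for $j=r+1$ it is $\I$. The first estimate for $j=1$ and the second for $j=r+1$ follow from boundedness of the closed loop coefficient.

\emph{Step 2: an adjoint solution with prescribed growth.} Let $\bpsi(t)=\bpsi(a_m)\bPhi(a_m,t)$ be a nonzero row solution on a gap, and assume
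\begin{equation}\label{eq:cone}
\|\bpsi(a_m)\P(a_m)\|\ge\eta\|\bpsi(a_m)\|,
\end{equation}
with $\eta$ from Lemma~\ref{lem:steer}. For $s\le t$ in the gap, the three estimates give
\begin{gather*}
\|\bpsi(t)\|\le c_1e^{-\mu_-(t-s)}\|\bpsi(s)\|,\qquad
\|\bpsi(s)\P(s)\|\le c_1e^{\mu_+(t-s)}\|\bpsi(t)\|,\\
\|\bpsi(s)(\I-\P(s))\|\le c_1\eta^{-1}e^{-\mu_+(s-a_m)}\|\bpsi(a_m)\P(a_m)\|\le c_1^2\eta^{-1}e^{\mu_+(t-s)}\|\bpsi(t)\|.
\end{gather*}
Hence, for some $c_2\ge1$,
\begin{equation}\label{eq:growth}
c_2^{-1}e^{-\mu_+(t-s)}\le\frac{\|\bpsi(t)\|}{\|\bpsi(s)\|}\le c_2e^{-\mu_-(t-s)} .
\end{equation}

Start with any $\bpsi(0)\neq\mathbf 0$ satisfying~\eqref{eq:cone}. On the window that ends at $a_{m+1}$, apply Lemma~\ref{lem:steer} with a unit vector $\bu\in\im\P(a_{m+1})$. This ensures~\eqref{eq:cone} on the next gap. With $\rho=c_2e^{2\sigma\max|\mu_\pm|}$, the factor $\nu\in[1/\rho,\rho]$ can be chosen such that
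\[
e^{-\mu_+(a_{m+1}-a_m)}\le\frac{\|\bpsi(a_{m+1})\|}{\|\bpsi(a_m)\|}\le e^{-\mu_-(a_{m+1}-a_m)} .
\]
These bounds contain no constant factor, so no loss accumulates. The gains on gaps and windows combine to some $\K_\omega\in\mathcal L_{\kappa_2}$. Its row solution $\bpsi_\omega$ satisfies~\eqref{eq:growth} for all $0\le s\le t$, with a larger constant $c_3$ in place of $c_2$.

\emph{Step 3: the remaining part is admissible.} Let $\mathcal T$ be the set of all limits $(\omega,\K,\w)$ of sequences
\[
\Big(\tau_{s_l}\omega_l,\ \tau_{s_l}\K_{\omega_l},\ \bpsi_{\omega_l}\tr(s_l)/\|\bpsi_{\omega_l}(s_l)\|\Big),\qquad\omega_l\in\Lambda,\quad s_l\to\infty .
\]
It is compact, and it is invariant when $\omega$ and $\K$ are shifted and $\w$ follows the normalized adjoint solution. Every $\omega\in\Lambda$ occurs as a first component, as is seen from $\omega_l=\tau_{-l}\omega$ and $s_l=l$.

For an element of $\mathcal T$, let $\F=\A-\K\G$. The row solution with $\bpsi(0)=\w\tr$ satisfies~\eqref{eq:growth} on $\R$ with constant $c_3$. Use~\eqref{eq:frame} with $\W(0)=\w$ and any orthogonal completion $\V(0)$. Then $\W=\bpsi\tr/\|\bpsi\|$, and the scalar block is $\B_{22}=-\frac{d}{dt}\ln\|\bpsi\|$. By~\eqref{eq:growth}, this block has, with a uniform constant, the pattern with multiplicity one in $(\gamma_{j-1},\gamma_j)$. The pairs
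\[
\bar\omega=(\B_{11},\V\tr\G\V)
\]
form a family of order $n-1$, and $\V(0)$ maps $\N_{a,b}(\bar\omega)$ injectively into $\N_{a,b}(\omega)\cap\w^\perp$. This family is therefore admissible with $n_j$ replaced by $n_j-1$, provided that
\begin{equation}\label{eq:drop}
\dim\big(\N_{\gamma_{j-1},\gamma_j}(\omega)\cap\w^\perp\big)\le n_j-1 .
\end{equation}

If $\N(\omega)=\{\mathbf 0\}$, this is clear. Otherwise $\omega\in\Lambda'$, and no shift of $\omega$ lies in the closed set $\mathcal Z$. The distance from $s_l$ to the windows of $\omega_l$ must then tend to infinity. By (D3), $\F$ has the pattern on $\R$. Let $\mathcal S$ and $\mathcal U$ be its stable and unstable subspaces at $\gamma_j$, where $\mathcal S=\R^n$ and $\mathcal U=\{\mathbf 0\}$ if $j=r+1$. Then $\dim\mathcal S=k_j=n_j$ and $\N_{\gamma_{j-1},\gamma_j}(\omega)\subseteq\mathcal S$. If $j\le r$ and $\x$ is a solution starting in $\mathcal U$, the constant $\bpsi(t)\x(t)$ is $O(e^{(\gamma_j-\mu_+)t})$ as $t\to-\infty$, so it is zero. Thus $\w$ is orthogonal to $\mathcal U$, and hence not to $\mathcal S$. This proves~\eqref{eq:drop}.

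By induction, the pairs $\bar\omega$ have gains $\bar\K$ on $\R$ with a uniform constant. Replacing $\K$ by $\K+\V\bar\K\V\tr$ preserves the form~\eqref{eq:tri} and the block $\B_{22}$, and it turns $\B_{11}$ into $\B_{11}-\bar\K\V\tr\G\V$. By Lemma~\ref{lem:rough}(b), $\Lambda$ is assignable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{(ii)$\Rightarrow$(i).} The family $\Omega$ is admissible, and hence assignable by Proposition~\ref{prop:key}. For some $T\ge0$, all $\tau_t\omega_*$ with $t\ge T$ lie in the neighborhood given by Lemma~\ref{lem:nbhd}. Thus $\A-\K\C\tr\C$ has the pattern on $[T,\infty)$ for a bounded Lipschitz continuous $\K$. By (D1), it has the pattern on $\J$. Set $\L=\K\C\tr$.

\emph{(i)$\Rightarrow$(iii).} Let $\P_j(t)$ be the projections of~\eqref{eq:err} at $\gamma_j$, and set $\P_0=\mathbf 0$ and $\P_{r+1}=\I$. Their ranges are nested. By (D2), their kernels can be chosen nested as well, so that $\P_j-\P_{j-1}$ has rank $n_j$. Let $\kappa$ be a common dichotomy constant, and let $(\gamma_i,\gamma_j)$ with $i\in\{j-1,j\}$ be one of the pairs in (iii). For $t\ge\sigma$, a solution of~\eqref{eq:err} with $\e(t)=\bxi$ satisfies
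\[
\|\P_i(t)\bxi\|\le\kappa e^{-\sigma/\kappa}e^{\gamma_i\sigma}\|\e(t-\sigma)\|,\qquad
\|(\I-\P_j(t))\bxi\|\le\kappa e^{-\sigma/\kappa}e^{-\gamma_j\sigma}\|\e(t+\sigma)\|.
\]
Fix $\sigma$ with $2\kappa^2e^{-2\sigma/\kappa}\le1/6$. If $\P_i(t)\bxi=\P_j(t)\bxi$, it follows that
\begin{equation}\label{eq:six}
e^{2\gamma_i\sigma}\|\e(t-\sigma)\|^2+e^{-2\gamma_j\sigma}\|\e(t+\sigma)\|^2\ge6\|\bxi\|^2 .
\end{equation}
The solution of~\eqref{eq:sys} with $\x(t)=\bxi$ obeys $\dot\x=(\A-\L\C)\x+\L\C\x$. Variation of constants gives
\[
\|\x(t\pm\sigma)-\e(t\pm\sigma)\|^2\le c\int_{t-\sigma}^{t+\sigma}\|\C\x\|^2\,ds
\]
with $c$ independent of $t$. For large $\beta$, the left-hand side of~\eqref{eq:six} is therefore at most $2\bxi\tr\bGa_{\gamma_i,\gamma_j}(t)\bxi$. So this quadratic form is at least $3\|\bxi\|^2$ on the whole space if $i=j$, and on a subspace of codimension $n_j$ if $i=j-1$. The minimax principle gives (iii).

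\emph{(iii)$\Rightarrow$(ii).} The matrices $\bGa_{a,b}(t)$ are continuous functions of $\tau_t\omega_*$, and the conditions in (iii) are closed. They therefore hold for every limiting system at all times, with $\G$ in place of $\C\tr\C$. For an unobservable solution, the integral term vanishes. Thus $q_m=e^{-2\gamma_jm\sigma}\|\x(m\sigma)\|^2$ satisfies
\begin{equation}\label{eq:seq}
q_{m-1}+q_{m+1}\ge3q_m,\qquad m\in\mathbb Z .
\end{equation}
If $(q_m)$ is bounded, then $2\sup q_m\ge3\sup q_m$, so $\x=\mathbf 0$. This is the first condition in~\eqref{eq:cond}.

The sequence is convex by~\eqref{eq:seq}. Hence boundedness for $m\ge0$ implies $q_1\le q_0$, and boundedness for $m\le0$ implies $q_{-1}\le q_0$. Using this at $\gamma_j$ and at $\gamma_{j-1}$, respectively, whenever they are finite, gives
\[
\bxi\tr\bGa_{\gamma_{j-1},\gamma_j}(0)\bxi\le2\|\bxi\|^2\qquad\text{for }\bxi\in\N_{\gamma_{j-1},\gamma_j}(\omega).
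\]
The dimension of this space is thus at most the number of eigenvalues smaller than $3$, which is at most $n_j$.\hfill$\square$

\subsection{Proofs of the Corollaries}

\begin{lemma}[extreme unobservable rates]\label{lem:ends}
If $\N(\omega)\ne\{\mathbf 0\}$ for some $\omega\in\Omega$, then $\Su$ has a largest element $\lambda^+$ and a smallest element $\lambda^-$. Moreover, $\N_{\gamma,\infty}$ is trivial on all of $\Omega$ if and only if $\gamma>\lambda^+$, and $\N_{-\infty,\gamma}$ is trivial on all of $\Omega$ if and only if $\gamma<\lambda^-$.
\end{lemma}
\begin{proof}
The spaces $\N_{\gamma,\infty}(\omega)$ decrease with $\gamma$. Let $\lambda^+$ be the supremum of all $\gamma$ for which one of them is nontrivial. It is finite because the coefficients are bounded, and no element of $\Su$ exceeds it. It remains to show that $\lambda^+\in\Su$.

If not, take $\sigma$ from Lemma~\ref{lem:noncrit} at $\lambda^+$. Then $q_m=e^{-2\gamma m\sigma}\|\x(m\sigma)\|^2$ satisfies~\eqref{eq:seq} for all $\gamma$ close to $\lambda^+$ and all unobservable solutions $\x$. Choose such a $\gamma$ with $0<\lambda^+-\gamma<\alpha:=\ln2/(2\sigma)$, and choose $\x(0)\in\N_{\gamma,\infty}(\omega)\setminus\{\mathbf 0\}$ for some $\omega$. Convexity and boundedness give $q_{m-1}\le q_m$ for $m\le0$, so~\eqref{eq:seq} yields $q_{m+1}\ge2q_m$ for these $m$. Hence $\x(0)\in\N_{\gamma+\alpha,\infty}(\omega)$, which contradicts the definition of $\lambda^+$. Reversing time gives the statements on $\lambda^-$.
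\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Apply Theorem~\ref{thm:main} with $r=1$, $\gamma_1=\gamma$ and $(n_1,n_2)=(n,0)$. Since $\N_{\gamma,\gamma}\subseteq\N_{\gamma,\infty}$, condition (ii) reduces to $\N_{\gamma,\infty}=\{\mathbf 0\}$ on $\Omega$. By Lemma~\ref{lem:ends}, this means $\gamma>\lambda^+$, which also holds trivially if all $\N(\omega)$ vanish. Since $\bGa_{\gamma,\gamma}\succeq\bGa_{\gamma,\infty}$, condition (iii) reduces to $\bGa_{\gamma,\infty}\succeq3\I$. The choice $\gamma=0$ gives the equivalences, and varying $\gamma$ gives the infimum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
By Theorem~\ref{thm:main} with $r=1$, some gain produces a dichotomy at $\gamma$ with rank $k$ if and only if $\gamma\notin\Su$ and the two maxima are at most $k$ and $n-k$, respectively. Such a $k$ exists exactly if their sum is at most $n$.
\end{proof}

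\begin{proof}[Proof of Corollary~\ref{cor:kalman}]
First, a bounded output injection does not change the unobservable solutions of the limiting systems. Indeed, let the shifts of $\C\tr\C$ by $s_m$ converge to $\G$, and let $\x$ be continuous with $\G\x=\mathbf 0$. Then $\tau_{s_m}\C\,\x\to\mathbf 0$ in $L^2$ on bounded intervals, so every weak limit of $\tau_{s_m}(\L\C)$ annihilates $\x$. Furthermore, the shifts of an orthogonal Lipschitz continuous transformation converge along subsequences, and the limits map unobservable solutions isometrically onto each other.

By Lemma~\ref{lem:ends}, the pattern with $\gamma_1=\lambda^--\varepsilon$, $\gamma_2=\lambda^++\varepsilon$ and multiplicities $(0,d,n-d)$ satisfies~\eqref{eq:cond}. Take $\L$ from Theorem~\ref{thm:main}. Use~\eqref{eq:frame} with $\F=\A-\L\C$ and $\im\V(0)=\ker\P_2(0)$, where $\P_2$ is the projection at $\gamma_2$. The angle between $\im\P_2(t)$ and $\ker\P_2(t)$ is bounded below, so $\W\tr(t)$ is uniformly invertible on $\im\P_2(t)$. Hence $\B_{22}-\gamma_2\I$ is uniformly exponentially stable and $\B_{22}-\gamma_1\I$ is anti-stable, which is (b).

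The matrix $\B_{11}-\gamma_2\I$ is anti-stable. An unobservable solution of a limiting system of $(\B_{11},\C_1)$ therefore defines an element of $\N_{\gamma_2,\infty}(\omega)=\{\mathbf 0\}$ for some $\omega\in\Omega$. This proves (a).

Finally, suppose that $\B_{22}$ has order less than $d$ in some triangular form. For $\omega$ with $\dim\N(\omega)=d$, some nontrivial unobservable solution then has vanishing second component in a corresponding limit of this form. It is an unobservable solution of a limiting system of $(\B_{11},\C_1)$, so (a) fails.
\end{proof}

\subsection{Systems with Exponential Dichotomy and Examples}\label{sec:examples}

In the setting of~\cite{TSSH}, the system has the form~\eqref{eq:tri} with an anti-stable $\B_{11}$ and a uniformly exponentially stable $\B_{22}$. By (D3), the limiting systems inherit this structure on $\R$. Their solutions are bounded on $(-\infty,0]$ exactly if $\z_2=\mathbf 0$. Corollary~\ref{cor:det}(b) then says that no limiting system of $(\B_{11},\C_1)$ has a nontrivial unobservable solution, i.e., that this pair is uniformly completely observable. This is the main theorem of~\cite{TSSH}.

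The following scalar systems $\dot x=a(t)x$, $y=c(t)x$ illustrate what happens outside this setting. They are built from $g(t)=\sin\ln(1+t)$. Their limiting systems are the time invariant systems obtained by freezing $g$ at a value in $[-1,1]$.

\begin{enumerate}
\item Let $a=g$ and $c=\max\{g+1/2,0\}$. The dichotomy spectrum is $[-1,1]$ and the system is not uniformly completely observable. Thus neither the main theorem of~\cite{TSSH} nor~\cite[Theorem 4.3]{TSSHP} applies. Since $\Su=[-1,-1/2]$, the system is detectable, and the infimum of the upper Bohl exponents is $-1/2$.
\item Let $a=g$ and $c=1-g^2$. Here $\Su=\{-1,1\}$, but by Corollary~\ref{cor:fixed} the whole interval $[-1,1]$ is fixed. In contrast to the time invariant case, the fixed spectrum can be larger than the unobservable spectrum.
\item Let $a=|g|^{1/2}$ and $c=|g|$, so that $\Su=\{0\}$. If $|L|\le\ell$ with $\ell\ge1$, then $a-Lc\ge1/(8\ell)$ on arbitrarily long intervals, on which $|g|$ is close to $(2\ell)^{-2}$. Every bounded gain thus gives a positive upper Bohl exponent, and the infimum in Corollary~\ref{cor:det} is not attained.
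\end{enumerate}

\section{Conclusion and Outlook}\label{sec:conclusion}

For linear time varying systems with bounded coefficients, the exponential dichotomies that a bounded output injection can produce simultaneously, together with their ranks, are determined by the unobservable solutions of the limiting systems. Equivalently, they are determined by an eigenvalue count for Gramians on windows of fixed length. The detectability criterion for systems with an exponential dichotomy is a special case. Passing to the adjoint system turns the results for $(-\A\tr,\B\tr)$ into results on state feedback for $(\A,\B)$, with the spectrum reflected at the origin.

The proof establishes the existence of a gain by compactness. It gives no bound on the size of the gain, and the gain may depend on future values of the coefficients. Quantitative bounds and a numerical design based on condition (iii) of Theorem~\ref{thm:main} are left for future work, as is the question of which exact endpoints of the spectral intervals can be attained.

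\end{document}
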